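# Loss of Quadratic Convergence of the SQP Method at Nondegenerate Bang-Bang Solutions of Weakly Singular Hammerstein Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP method for control-affine Hammerstein equations with smooth data, a kernel singularity $(t-s)^{-\alpha}$ and no quadratic control cost. The solution is assumed to be bang-bang with finitely many switches, to have quadratic growth in $L_1$, and to satisfy two explicit nondegeneracy conditions at each switch. Started from perturbed switching times and kept near the solution, the method has exact order $2(1-\alpha)$ if $\alpha<1/2$. It is at best linear if $\alpha=1/2$, and its error decays at best like $n^{-(2-2\alpha)/(2\alpha-1)}$ if $\alpha>1/2$. For one switch, the last two bounds are attained, including their constants.

**AMS subject classification.** 49M15, 49K21, 49K30, 45D05.

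**Keywords.** Sequential quadratic programming, bang-bang control, weakly singular integral equations, order of convergence, lower bounds.

## 1. Introduction

The main attraction of sequential quadratic programming (SQP) is its local quadratic convergence. A theory in Banach spaces was given by ALT [2]. ALT, SONTAG and TRÖLTZSCH [3] treated control-affine Hammerstein equations whose kernel is bounded by $c(t-s)^{-\alpha}$. Their objective contains a term $\lambda u^2$ with $\lambda>0$. Under an $L_2$-coercivity condition they obtain order two for every $\alpha\in(0,1)$. Weaker second order conditions were later used by TRÖLTZSCH [11] and by CASAS and MATEOS [4, 5], still with $\lambda>0$.

For ordinary differential equations the control cost can be dispensed with. PREININGER, SCARINCI and VELIOV [10] proved quadratic convergence at bang-bang solutions under a convexity assumption, provided the switching function has simple zeros. The underlying stability theory was extended by OSMOLOVSKII and VELIOV [9]. For elliptic bang-bang problems, D. and G. WACHSMUTH [12] proved superlinear convergence of a different Newton method. One may therefore expect the theorem of [3] to extend to stable bang-bang solutions with $\lambda=0$.

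In this paper we show that it does not, and we determine the rates that replace it. We assume smooth data and the conditions (B1)–(B4) of Section 2. The method starts from slightly perturbed switching times, and each step may select any stationary point of the subproblem near the solution. The $L_1$-error of a convergent sequence of controls then behaves as follows.

| Singularity | Rate | Sharpness |
|---|---|---|
| $\alpha<1/2$ | Q-order $2(1-\alpha)$ | exact for any number of switches |
| $\alpha=1/2$ | at best linear | attained for one switch |
| $\alpha>1/2$ | at best $n^{-(2-2\alpha)/(2\alpha-1)}$ | attained for one switch |

The critical value $\alpha=1/2$ is that of boundary control of the one-dimensional heat equation, which motivated [3]. For $\alpha>1/2$, the method with globally solved subproblems cannot converge to the solution from any starting point. For $\alpha\ge1/2$ we also obtain lower bounds for the number of iterations as $\lambda\downarrow0$.

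The reason is that moving a switching time by $h$ changes the state by $|h|^{1-\alpha}$. The cubic term discarded by the SQP method then has size $|h|^{3-2\alpha}$, while the objective grows like $h^2$. We prove that all nearby stationary points of the subproblems are bang-bang, and we compute the discarded term to leading order.

Some of our tools are known. Optimization over switching times appears in GLASHOFF and SACHS [7]. For ordinary differential equations, second order conditions in these variables and the rescaling of time are found in AGRACHEV, STEFANI and ZEZZA [1] and MAURER et al. [8].

## 2. The Optimal Control Problem

Let $0<\alpha<1$, $\beta=1-\alpha$, $\lambda\ge0$ and $U=\{u\in L_\infty(0,T):|u|\le1\}$. We consider

$$(\mathrm P_\lambda)\qquad \text{minimize }\int_0^T\varphi(t,x,u)\,dt+\lambda\|u\|_2^2\quad\text{subject to}\quad x=Kb(\cdot,x,u),\quad u\in U,$$

where $(Kf)(t)=\int_0^tk(t,s)f(s)\,ds$. The following assumptions hold throughout.

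**(A1)** $\varphi=\varphi_1(t,x)+\varphi_2(t,x)u$ and $b=b_1(t,x)+b_2(t,x)u$, where $\varphi_i,b_i\in C^3([0,T]\times\mathbb R)$ and $\partial_xb_i$ is bounded.

**(A2)** $k(t,s)=\kappa(t,s)(t-s)^{-\alpha}$, where $\kappa\in C^3([0,T]^2)$ and $\kappa(t,t)>0$.

The word "local" refers to the $L_1$-norm of the control. By $c,C$ we denote generic positive constants independent of $\lambda$. The argument $t$ is often omitted.

Let $K^*$ be the $L_2$-adjoint of $K$, and put $\mathcal K(f_1,f_2)=(Kf_1,K^*f_2)$. With $z=(x,p)$ we define

$$H=\varphi+pb,\qquad S=H_u=\varphi_2+pb_2,\qquad F=(H_p,H_x),\qquad G=F_u=(S_p,S_x).$$

The matrix $F_z$ is lower triangular, and $S_{pp}=0$. The state and adjoint equations together read $z=\mathcal KF(z,u)$. The multiplier $y^\star$ of [3] is related to $p$ by $p=K^*y^\star$.

For $u\in U$ this system has a unique continuous solution $Z(u)$, bounded uniformly in $u$. The *switching function* is $\sigma(u)=S(Z(u))$. Lemma 7.2 gives

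$$\|Z(u)-Z(u')\|_1\le C\|u-u'\|_1,\qquad \|Z(u)-Z(u')\|_\infty+\|\sigma(u)-\sigma(u')\|_\infty\le C\|u-u'\|_1^\beta. \tag{2.1}$$

Let $J(u)$ be the reduced objective of $(\mathrm P_0)$. The usual adjoint calculation yields

$$J(u')-J(u)=\int_0^1\big(\sigma(u+\vartheta(u'-u)),\,u'-u\big)_{L_2}\,d\vartheta. \tag{2.2}$$

Iterates are pairs $w=(z_w,u_w)\in C[0,T]^2\times U$. We write $W(u)=(Z(u),u)$ and use the metric

$$d(w,w')=\|z_w-z_{w'}\|_\infty+\|u_w-u_{w'}\|_1^\beta .$$

Fix $N\ge1$ and alternating signs $\nu_1,\dots,\nu_N$. For $0<\tau_1<\dots<\tau_N<T$, let $u_\tau$ be the step function that jumps from $\nu_i$ to $-\nu_i$ at $\tau_i$. Put $w_\tau=W(u_\tau)$ and $j(\tau)=J(u_\tau)$. On $\mathbb R^N$ we use the norm $|h|=\sum|h_i|$, so that $\|u_\tau-u_{\tau'}\|_1=2|\tau-\tau'|$ for nearby $\tau,\tau'$. By (2.1) and (2.2), $j$ is continuously differentiable with

$$\partial_ij(\tau)=2\nu_i\,\sigma(u_\tau)(\tau_i). \tag{2.3}$$

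In fact $j\in C^3$ by Lemma 7.3.

Our reference control is $u_0=u_{\bar\tau}$. We set $w_0=(z_0,u_0)=W(u_0)$, $\sigma_0=\sigma(u_0)$, $\kappa_i=\kappa(\bar\tau_i,\bar\tau_i)$ and

$$B(\varepsilon)=\{u\in U:\|u-u_0\|_1\le\varepsilon\}.$$

A superscript $i$ means evaluation at $(\bar\tau_i,z_0(\bar\tau_i))$. From now on we assume:

**(B1)** $\sigma_0(t)u_0(t)<0$ for all $t\in[0,T]\setminus\{\bar\tau_1,\dots,\bar\tau_N\}$.

**(B2)** $S_x^iS_p^i<0$ for all $i$.

**(B3)** $A=\nabla^2j(\bar\tau)$ is positive definite.

Condition (B1) is the strict minimum principle. It implies $\sigma_0(\bar\tau_i)=0$ and $\nabla j(\bar\tau)=0$. We shall see that it also implies $S_x^iS_p^i\le0$, so (B2) only excludes equality. Equality does hold if $\varphi_2=0$, or if $\varphi_2$ and $b_2$ are both independent of $x$. Such problems are not covered here.

Condition (B3) replaces the $L_2$-coercivity of [3], which is impossible for $\lambda=0$ because the reduced Hessian is compact. Given (B1) and (B2), it is equivalent to quadratic growth in $L_1$. Necessity follows by restricting $J$ to the controls $u_\tau$, and sufficiency is Corollary 3.4.

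The lower bounds require one more condition, which will be mentioned whenever it is used.

**(B4)** For all $i$,
$$\gamma_i:=\frac{8\nu_i\kappa_i^2}{\beta^2}\left(\frac12S_{xx}^i(S_p^i)^2+\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}S_x^iS_p^iS_{xp}^i\right)\ne0.$$

Finally we put

$$g(h)=\big(\gamma_i|h_i|^{2\beta}\big)_{i=1}^N,\qquad q=\min_{|h|=1}|A^{-1}g(h)|.$$

Under (B4) we have $q>0$.

## 3. Structure of the quadratic control problems

Let $d(w,w_0)\le1$ and $\Delta u=u-u_w$. Up to a constant, the subproblem of [3] is

$$(\mathrm{QP})_w\qquad\text{minimize } J_w(u)+\lambda\|u\|_2^2\ \text{ over }u\in U,$$

where

$$J_w(u)=\int_0^T\Big(\varphi_x\xi+\varphi_u\Delta u+\tfrac12H_{xx}\xi^2+H_{xu}\,\xi\,\Delta u\Big)dt,\qquad x_w+\xi=K(b+b_x\xi+b_u\Delta u).$$

All coefficients are evaluated at $w$. The state and adjoint state of this problem form the solution $z=Z_w(u)$ of

$$z=\mathcal K\{F(z_w,u)+F_z(w)(z-z_w)\}. \tag{3.1}$$

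Its switching function is

$$\sigma_w(u)=S(z_w)+S_z(z_w)(Z_w(u)-z_w).$$

With $j_w(\tau)=J_w(u_\tau)$, the relations (2.1)–(2.3) also hold for $Z_w,\sigma_w,J_w,j_w$, uniformly in $w$.

We call $u$ *stationary* for $(\mathrm{QP})_w$ if $(\sigma_w(u)+2\lambda u,v-u)_{L_2}\ge0$ for all $v\in U$. Every local solution is stationary. A stationary $u$ equals $-\operatorname{sgn}\sigma_w(u)$ a.e. where $|\sigma_w(u)|>2\lambda$. One SQP step selects a stationary control $u^+$ and moves to $w^+=(Z_w(u^+),u^+)$.

By Lemma 7.1, all functions $Z(u)$ and $Z_w(u)$ are $\beta$-Hölder continuous with a common constant $L$. Let $\mathcal W$ be the set of those $w$ with $d(w,w_0)\le1$ for which $z_w$ obeys the same Hölder bound.

If controls converge weakly in $L_2$, their states converge uniformly, by the Arzelà–Ascoli theorem and uniqueness. Hence $J$ and $J_w$ are weakly sequentially continuous on $U$.

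**Lemma 3.1** *For $u\in U$ and $d(w,w_0)\le1$,*

$$\|Z(u)-Z_w(u)\|_\infty+\|\sigma(u)-\sigma_w(u)\|_\infty\le C\,d(w,W(u))^2, \tag{3.2}$$

$$\|Z_w(u)-z_0\|_\infty+\|\sigma_w(u)-\sigma_0\|_\infty\le C\big(d(w,w_0)^2+\|u-u_0\|_1^\beta\big). \tag{3.3}$$

*Proof.* Put $\Delta z=Z(u)-z_w$ and $E=Z(u)-Z_w(u)$. Subtracting the defining equations gives

$$E=\mathcal K\{F_z(w)E+R_1+R_2\}, \tag{3.4}$$

where

$$R_1=F(Z(u),u_w)-F(w)-F_z(w)\Delta z,\qquad R_2=\big(G(Z(u))-G(z_w)\big)\Delta u .$$

We have $|R_1|\le C|\Delta z|^2$ and $|R_2|\le C|\Delta z||\Delta u|$. Lemmas 7.1 and 7.2 yield

$$\|E\|_\infty\le C\|\Delta z\|_\infty\big(\|\Delta z\|_\infty+\|\Delta u\|_1^\beta\big).$$

Moreover,

$$\sigma(u)-\sigma_w(u)=S(Z(u))-S(z_w)-S_z(z_w)\Delta z+S_z(z_w)E. \tag{3.5}$$

This proves (3.2), and (3.3) follows with (2.1). □

For small $\rho>0$, the intervals $I_i=[\bar\tau_i-\rho,\bar\tau_i+\rho]$ are disjoint and lie in $(0,T)$. Let $U_\rho$ consist of the controls in $U$ that equal $u_0$ outside these intervals. The next lemma will exclude additional switches and singular arcs. Its proof uses neither (B1) nor (B3).

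**Lemma 3.2** *There are $c,\rho_0,\delta_0>0$ with the following property. Let $\rho\le\rho_0$, $u\in U_\rho$, and $w\in\mathcal W$ with $d(w,w_0)\le\delta_0$. Let $t_1<t_2$ be points of $I_i$ such that, within $I_i$, $u=\nu_i$ to the left of $t_1$ and $u=-\nu_i$ to the right of $t_2$. Then*

$$\nu_i\big(\sigma_w(u)(t_2)-\sigma_w(u)(t_1)\big)\ge c\,(t_2-t_1)^\beta. \tag{3.6}$$

*Proof.* Write $\ell=t_2-t_1$, $[f]=f(t_2)-f(t_1)$ and $z=(x,p)=Z_w(u)$. The symbol $o$ refers to $\rho+d(w,w_0)\to0$, uniformly in all other quantities.

By (3.3), both $z$ and $z_w$ tend uniformly to $z_0$. Hence, on $I^*=[\bar\tau_i-\sqrt\rho,\bar\tau_i+\sqrt\rho]$, the expression in braces in (3.1) equals a constant vector plus $G^iu+o(1)$. Extend $u|_{I^*}$ to a function $\tilde u$ on $\mathbb R$ by $\nu_i$ on the left and by $-\nu_i$ on the right.

We apply (7.2). The functions $m_\pm$ occurring there have integral zero and $L_1$-norm $2\ell^\beta/\beta$. Their $L_1$-norm outside $I^*$ is at most $C\ell\rho^{-\alpha/2}=o(\ell^\beta)$. Therefore

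$$[x]=\kappa_iS_p^i\int_{\mathbb R}m_+\tilde u\,ds+o(\ell^\beta),\qquad [p]=\kappa_iS_x^i\int_{\mathbb R}m_-\tilde u\,ds+o(\ell^\beta).$$

Next, $\sigma_w(u)=\Sigma(t,z_w,z)$ with $\Sigma(t,z',z)=S(t,z')+S_z(t,z')(z-z')$. At $z'=z$ we have $\Sigma_{z'}=0$ and $\Sigma_z=S_z$. Since $[z_w]$ and $[z]$ are $O(\ell^\beta)$ and $\ell=o(\ell^\beta)$, the mean value theorem gives

$$[\sigma_w(u)]=\kappa_iS_x^iS_p^i\int_{\mathbb R}m\tilde u\,ds+o(\ell^\beta),\qquad m(s)=|t_2-s|^{-\alpha}-|t_1-s|^{-\alpha}. \tag{3.7}$$

Direct integration shows

$$\int_{t_2}^\infty m\,ds=-\int_{-\infty}^{t_1}m\,ds=\frac{\ell^\beta}\beta,\qquad\int_{t_1}^{t_2}|m|\,ds=2(2^\alpha-1)\frac{\ell^\beta}\beta .$$

Thus $-\nu_i\int m\tilde u\,ds\ge(4-2^{1+\alpha})\ell^\beta/\beta$, whatever the values of $u$ in $(t_1,t_2)$. The constant is positive because $\alpha<1$. Now (B2) gives (3.6). □

*Remark.* Formula (3.7) does not use (B2). Taking $w=w_0$, $u=u_0$ and $t_1=\bar\tau_i$, we see that $S_x^iS_p^i>0$ would contradict (B1). ◇

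We fix $\rho\le\rho_0$ so small that $d(W(u),w_0)\le\min(1,\delta_0)$ for all $u\in U_\rho$. Since $\sigma(u)=\sigma_{W(u)}(u)$, inequality (3.6) then holds for $\sigma(u)$ as well. In the next lemma, $(J_*,j_*,\sigma_*)$ stands for either $(J,j,\sigma)$ or $(J_w,j_w,\sigma_w)$.

**Lemma 3.3** *There is $\varepsilon_0>0$ such that the following holds for $w\in\mathcal W$ with $d(w,w_0)\le\varepsilon_0$.*

*(a) Let $0\le\eta\le\varepsilon_0$ and $u\in B(\varepsilon_0)$. If $u=-\operatorname{sgn}\sigma_*(u)$ a.e. where $|\sigma_*(u)|>\eta$, then there is $\tau\in\prod I_i$ with*

$$\|u-u_\tau\|_1^\beta+|\nabla j_*(\tau)|\le C\eta .$$

*(b) If $2|\tau-\bar\tau|<\varepsilon_0$ and $\tau$ is a local minimizer of $j_*$, then $u_\tau$ is a local minimizer of $J_*$ on $U$.*

*Proof.* Let $2c_0>0$ be the minimum of $|\sigma_0|$ outside the interiors of the $I_i$. By (2.1) and (3.3) we can choose $\varepsilon_0<\min(c_0,\rho,\delta_0)$ such that

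$$\|\sigma_*(u)-\sigma_0\|_\infty\le c_0\qquad\text{for all }u\in B(\varepsilon_0). \tag{3.8}$$

(a) By (3.8) and (B1), $u\in U_\rho$. Moreover, $\nu_i\sigma_*(u)<-\eta$ at the left end of $I_i$, and $\nu_i\sigma_*(u)>\eta$ at its right end.

Let $t_1\le t_2$ be the first and last points of $I_i$ at which $|\sigma_*(u)|\le\eta$. Within $I_i$ we have $u=\nu_i$ before $t_1$ and $u=-\nu_i$ after $t_2$. Hence $c(t_2-t_1)^\beta\le2\eta$ by (3.6).

Choose a zero $\tau_i\in[t_1,t_2]$ of $\sigma_*(u)$. Then $\|u-u_\tau\|_1^\beta\le C\eta$. By (2.3) and (2.1),

$$|\partial_ij_*(\tau)|\le2\|\sigma_*(u_\tau)-\sigma_*(u)\|_\infty\le C\eta .$$

(b) Let $u\in B(\varepsilon_0)$ be close to $u_\tau$. Replacing $u$ by $u_0$ outside the $I_i$ does not increase $J_*$, by (2.2) and (3.8). Let $v$ minimize $J_*$ over the weakly compact set

$$\Big\{v\in U_\rho:\int_{I_i}v\,dt=\int_{I_i}u\,dt\ \text{ for all }i\Big\}.$$

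Then $J_*(u)\ge J_*(v)$.

Fix $i$. Let $t_1\in I_i$ be maximal and $t_2\in I_i$ minimal such that, within $I_i$, $v=\nu_i$ a.e. before $t_1$ and $v=-\nu_i$ a.e. after $t_2$. Suppose that $t_1<t_2$. Then we can increase $\nu_iv$ on a set arbitrarily close to $t_1$ and decrease it on a set arbitrarily close to $t_2$, keeping the integral fixed. By (3.6) and the continuity of $\sigma_*(v)$, this is a feasible descent direction, a contradiction.

Hence $v=u_{\tau'}$ for some $\tau'$. The integral constraints give $2|\tau'-\tau|\le\|u-u_\tau\|_1$. Therefore $J_*(u)\ge j_*(\tau')\ge j_*(\tau)$. □

**Corollary 3.4** *There is $\varepsilon_1>0$ such that for $u\in B(\varepsilon_1)$:*

*(a) $J(u)\ge J(u_0)+c\|u-u_0\|_1^2$.*

*(b) If $\eta\ge0$ and $u=-\operatorname{sgn}\sigma(u)$ a.e. where $|\sigma(u)|>\eta$, then $\|u-u_0\|_1\le C\eta$.*

*Proof.* (a) Let $\Pi(t)=\pm\prod_i(t-\bar\tau_i)$ have the sign of $\sigma_0$. By (3.6), $|\sigma_0(t)|\ge c|t-\bar\tau_i|^\beta$ on $I_i$. Hence $|\sigma_0|\ge c|\Pi|$ on $[0,T]$.

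Replace $\varphi_2$ by $\varphi_2-\delta\Pi$. This leaves $z_0$ unchanged and preserves (B1)–(B3) for small $\delta>0$. Lemma 3.3(b) for the modified problem gives, near $u_0$,

$$J(u)-J(u_0)\ge\delta\int_0^T|\Pi|\,|u-u_0|\,dt .$$

We finish by a standard estimate, cf. FELGENHAUER [6]. The set $\{|\Pi|\le\vartheta\}$ has measure at most $C\vartheta$, so the integral is at least $\vartheta(\|u-u_0\|_1-2C\vartheta)$. Take $\vartheta=\|u-u_0\|_1/(4C)$.

(b) We may assume $\eta\le\varepsilon_1$. For small $\varepsilon_1$, the point $\tau$ of Lemma 3.3(a) is so close to $\bar\tau$ that (B3) gives $|\tau-\bar\tau|\le C|\nabla j(\tau)|\le C\eta$. Also $\|u-u_\tau\|_1\le C\eta^{1/\beta}\le C\eta$. □

Thus $u_0$ is a strict local solution of $(\mathrm P_0)$, and it is stable in $L_1$ under uniform perturbations of the switching function.

## 4. The error of the quadratic model

We now identify the leading term in (3.2) at the switching times.

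**Lemma 4.1** *Let $h=\tau'-\tau\neq0$. As $|\tau-\bar\tau|+|\tau'-\bar\tau|+d(w,w_\tau)/|h|^\beta\to0$,*

$$\nabla j(\tau')-\nabla j_w(\tau')=g(h)+o(|h|^{2\beta}).$$

*Proof.* Put $\ell=|h|$ and $u=u_{\tau'}$, and keep the notation from the proof of Lemma 3.1. Let $\chi_i$ be the indicator function of the interval between $\tau_i$ and $\tau_i'$. Then

$$v:=u_{\tau'}-u_\tau=\sum_ia_i\chi_i,\qquad a_i=\pm2,\qquad\|\Delta u-v\|_1=o(\ell).$$

*Step 1: the increment $\Delta z$.* The function $\zeta=Z(u_{\tau'})-Z(u_\tau)$ solves

$$\zeta=\mathcal K\{\Lambda\zeta+G(Z(u_\tau))v\},$$

where $\Lambda$ is a mean value of $F_z$. By (2.1), $\|\zeta\|_1=O(\ell)$ and $\|\zeta\|_\infty=O(\ell^\beta)$. Hence (7.1) gives $\|\mathcal K\Lambda\zeta\|_\infty=o(\ell^\beta)$. Since $\|\Delta z-\zeta\|_\infty=o(\ell^\beta)$, we obtain

$$\|\Delta z\|_\infty=O(\ell^\beta),\qquad\|\Delta z\|_1=o(\ell^\beta). \tag{4.1}$$

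Fix $i$ and write $\chi=\chi_i$, $X=K\chi$, $Y=K^*\chi$. The other switches contribute only $O(\ell)$ to $\zeta$ on $I_i$, and $G(Z(u_\tau))=G^i+o(1)$ on the support of $\chi$. Thus

$$\Delta z=a_i\,(S_p^iX,\ S_x^iY)+o(\ell^\beta)\qquad\text{on }I_i. \tag{4.2}$$

*Step 2: the defect $E$.* By (4.1), $\|R_1\|_1=o(\ell^{2\beta})$ and $\|R_2\|_1=O(\ell^{1+\beta})=o(\ell^{2\beta})$. Lemma 7.2 gives $\|E\|_1=o(\ell^{2\beta})$. Both $E$ and $R_1$ are $O(\ell^{2\beta})$ in $L_\infty$. Hence (3.4) and (7.1) imply $E=\mathcal KR_2+o(\ell^{2\beta})$ uniformly.

By (7.1), replacing $\Delta u$ by $v$ in $R_2$ causes a further error $o(\ell^{2\beta})$. The other switches then contribute $O(\ell^{1+\beta})$ on $I_i$. On the support of $\chi$,

$$G(Z(u))-G(z_w)=(S^i_{xp}\Delta x,\ S^i_{xx}\Delta x+S^i_{xp}\Delta p)+o(\ell^\beta).$$

Inserting (4.2) and $a_i^2=4$, we find on $I_i$

$$E=4\Big(S^i_{xp}S^i_p\,K(X\chi),\ \ S^i_{xx}S^i_p\,K^*(X\chi)+S^i_{xp}S^i_x\,K^*(Y\chi)\Big)+o(\ell^{2\beta}).$$

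*Step 3: the switching function.* At $t=\tau_i'$, Taylor's formula in (3.5) gives

$$\begin{aligned}\sigma(u)-\sigma_w(u)&=\tfrac12S^i_{xx}\Delta x^2+S^i_{xp}\Delta x\,\Delta p+S_z^iE+o(\ell^{2\beta})\\&=4S^i_{xx}(S^i_p)^2\,Q_1+4S^i_xS^i_pS^i_{xp}\,Q_2+o(\ell^{2\beta}),\end{aligned}$$

where

$$Q_1=\tfrac12X^2+K^*(X\chi),\qquad Q_2=XY+K(X\chi)+K^*(Y\chi).$$

If $h_i=0$, both $Q_1$ and $Q_2$ vanish. Otherwise let $[t',t'']$ be the support of $\chi$. Up to factors $1+o(1)$, we have $X=\kappa_i(t-t')^\beta/\beta$ and $Y=\kappa_i(t''-t)^\beta/\beta$ on this interval.

The point $\tau_i'$ is one of its endpoints. At $t''$ only the terms $\frac12X^2$ and $K(X\chi)$ survive. At $t'$ only $K^*(X\chi)$ and $K^*(Y\chi)$ survive. We use

$$\int_0^1s^{2\beta-1}ds=\frac1{2\beta},\qquad\int_0^1s^\beta(1-s)^{\beta-1}ds=\frac{\Gamma(1+\beta)^2}{\beta\,\Gamma(1+2\beta)}$$

and obtain the same values at both endpoints:

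$$Q_1=(1+o(1))\frac{\kappa_i^2}{2\beta^2}|h_i|^{2\beta},\qquad Q_2=(1+o(1))\frac{\kappa_i^2\,\Gamma(1+\beta)^2}{\beta^2\,\Gamma(1+2\beta)}|h_i|^{2\beta}.$$

Multiplication by $2\nu_i$, according to (2.3), completes the proof. □

Our main result describes one step of the method by an implicit equation for the switching times.

**Theorem 4.2** *Assume (A1), (A2) and (B1)–(B4). There is $M\ge1$ such that for every $\omega>0$ the following holds for all sufficiently small $\varepsilon>0$. Let $w$ and $\tau=\bar\tau+e$ satisfy*

$$w\in\mathcal W,\qquad0<|e|\le\varepsilon,\qquad d(w,w_\tau)\le M|e|, \tag{4.3}$$

*and let $0\le\lambda\le\varepsilon|e|^{\max(1,2\beta)}$. If $u^+\in B(\varepsilon)$ is stationary for $(\mathrm{QP})_w$, then there is $\tau^+=\bar\tau+e^+$ such that $\|u^+-u_{\tau^+}\|_1^\beta\le C\lambda$ and*

$$\big|e^+-A^{-1}g(e^+-e)\big|\le\omega\,|e^+-e|^{2\beta}. \tag{4.4}$$

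*Moreover, the pair $(w^+,\tau^+)$ again satisfies (4.3).*

*Proof.* At first $M$ is a parameter. The constants $C$ below do not depend on $M$, provided $\varepsilon$ is small in terms of $M$. The symbol $o$ refers to $\varepsilon\to0$.

Lemma 3.3(a) with $\eta=2\lambda$ gives $\tau^+$ with

$$\|u^+-u_{\tau^+}\|_1^\beta+|\nabla j_w(\tau^+)|\le C\lambda .$$

Since $\lambda\le\varepsilon^2$, we have $2|e^+|\le\varepsilon+C\varepsilon^2\le2\varepsilon$. Put $h=e^+-e$ and $r=d(w,w_\tau)$. By (B3), (2.3), (3.2) and (2.1),

$$|e^+|\le C|\nabla j(\tau^+)|\le C\big(\lambda+r^2+|h|^{2\beta}\big). \tag{4.5}$$

Here $\lambda+r^2=o(|e|)$. Thus $|e|\le|h|+|e^+|$ implies

$$|e|\le C|h|^{\min(1,2\beta)}.$$

Consequently $h\ne0$, $r=o(|h|^\beta)$ and $\lambda=o(|h|^{2\beta})$.

Lemma 4.1 now applies and yields $\nabla j(\tau^+)=g(h)+o(|h|^{2\beta})$. On the other hand, $\nabla j(\tau^+)=Ae^++o(|e^+|)$, and $|e^+|\le C|h|^{2\beta}$ by (4.5). This proves (4.4).

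We may assume $\omega\le q/2$. Then $|e^+|\ge\frac q2|h|^{2\beta}>0$. Using (2.1) for $Z_w$, and then (3.2), we get

$$d(w^+,w_{\tau^+})\le C\lambda+C(r+|h|^\beta)^2\le C|h|^{2\beta}\le C_1|e^+|,$$

where $C_1$ is independent of $M$ and $\omega$. Choose $M=\max(1,C_1)$. Finally, $w^+\in\mathcal W$ by (3.3) and the choice of $L$. □

## 5. Convergence rates of the SQP method

We consider the following iteration.

**(SQP)** *Choose $w_1$. Given $w_n$, select a stationary control $u_{n+1}$ of $(\mathrm{QP})_{w_n}$ and set $w_{n+1}=(Z_{w_n}(u_{n+1}),u_{n+1})$.* ◇

We begin with the positive result.

**Theorem 5.1** *Assume (A1), (A2), (B1)–(B3), $\lambda=0$ and $\alpha<1/2$. There are $\varepsilon,\delta>0$ such that $(\mathrm{QP})_w$ has a local solution in $B(\varepsilon)$ whenever $d(w,w_0)\le\delta$. For every stationary $u^+\in B(\varepsilon)$,*

$$d(w^+,w_0)\le C\,d(w,w_0)^{2(1-\alpha)} .$$

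*Hence the method, with controls selected in $B(\varepsilon)$, converges from every starting point sufficiently close to $w_0$.*

*Proof.* Put $D=d(w,w_0)$. By (3.2) and (2.1),

$$\|\sigma(u)-\sigma_w(u)\|_\infty\le\eta(u):=C\big(D^2+\|u-u_0\|_1^{2\beta}\big).$$

Corollary 3.4(a) and (2.2) give

$$J_w(u)-J_w(u_0)\ge c\|u-u_0\|_1^2-\eta(u)\|u-u_0\|_1 .$$

Since $2\beta>1$, this is positive for $\|u-u_0\|_1=\varepsilon$ if first $\varepsilon$ and then $\delta$ is chosen small. A minimizer of $J_w$ on $B(\varepsilon)$ is therefore a local solution.

If $u^+\in B(\varepsilon)$ is stationary, Corollary 3.4(b) gives $\|u^+-u_0\|_1\le C\eta(u^+)$. For small $\varepsilon$ this implies $\|u^+-u_0\|_1\le CD^2$. The assertion follows from (3.3). □

For $\alpha>1/2$ we write

$$\mu=\frac1{2\beta}-1=\frac{2\alpha-1}{2-2\alpha}.$$

**Theorem 5.2** *Assume (A1), (A2), (B1)–(B4) and $\lambda=0$, and let $\varepsilon$ be sufficiently small. Start from $w_1=w_\tau$ with $0<|\tau-\bar\tau|\le\varepsilon$, or more generally from a point satisfying (4.3). Suppose that $u_n\in B(\varepsilon)$ for $n\ge2$ and that $u_n\to u_0$ in $L_1$.*

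*Then, for $n\ge2$, we have $u_n=u_{\bar\tau+e^n}$ with $e^n\ne0$ and $\|u_n-u_0\|_1=2|e^n|$. Furthermore:*

*(i) If $\alpha<1/2$, then*
$$e^{n+1}=A^{-1}g(e^n)+o\big(|e^n|^{2(1-\alpha)}\big).$$
*In particular, the Q-order is exactly $2(1-\alpha)$.*

*(ii) If $\alpha=1/2$, then*
$$\liminf_{n\to\infty}\frac{|e^{n+1}|}{|e^n|}\ge\frac q{1+q}.$$

*(iii) If $\alpha>1/2$, then*
$$\liminf_{n\to\infty}\,n^{1/\mu}|e^n|\ge\Big(\frac{q^{1+\mu}}\mu\Big)^{1/\mu}.$$

*If $N=1$ and $\gamma_1(\tau-\bar\tau)>0$ is sufficiently small, then such a sequence starting at $w_\tau$ exists and can be chosen to consist of local solutions of the subproblems. For this sequence, (ii) and (iii) hold as limits and with equality.*

*Proof.* By induction, Theorem 4.2 applies at every step. Since $u_n\to u_0$ and $M$ does not depend on $\omega$, it eventually applies with every $\omega>0$. With $h^n=e^{n+1}-e^n$ we obtain

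$$e^{n+1}=A^{-1}g(h^n)+o(|h^n|^{2\beta}). \tag{5.1}$$

If $2\beta>1$, then $e^{n+1}=o(|h^n|)$, so $h^n=-e^n+o(|e^n|)$. The map $g$ is even, continuous and homogeneous of degree $2\beta$. This proves (i).

Let $0<q'<q$. For large $n$, (5.1) gives $|e^{n+1}|\ge q'|h^n|^{2\beta}$. We combine this with $|e^n|\le|e^{n+1}|+|h^n|$. For $2\beta=1$ the result is

$$|e^n|\le(1+1/q')\,|e^{n+1}|, \tag{5.2}$$

which proves (ii). For $2\beta<1$ it is

$$|e^n|\le|e^{n+1}|\big(1+(q')^{-1-\mu}|e^{n+1}|^\mu\big).$$

Since $(1+y)^{-\mu}\ge1-\mu y$ for $y\ge0$, it follows that

$$|e^{n+1}|^{-\mu}\le|e^n|^{-\mu}+\mu\,(q')^{-1-\mu}. \tag{5.3}$$

Summing and letting $q'\uparrow q$ proves (iii).

Now let $N=1$. We treat $\gamma_1>0$, the other sign being symmetric. Let $(w,\tau)$ satisfy (4.3) with $e>0$ small. Lemma 4.1 and (3.2) give

$$j_w'(\bar\tau)=-\gamma_1e^{2\beta}+o(e^{2\beta})<0,\qquad j_w'(\tau)=Ae+O(e^2)>0 .$$

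Hence $j_w$ has a local minimizer $\tau^+\in(\bar\tau,\tau)$. By Lemma 3.3(b), $u_{\tau^+}$ is a local solution of $(\mathrm{QP})_w$. By Theorem 4.2, the construction can be repeated.

The resulting errors $e^n$ are positive and decreasing. Thus $h^n\to0$, and (4.4) gives $e^n\to0$. For this sequence,

$$|e^n|=|e^{n+1}|+|h^n|,\qquad|e^{n+1}|=(q+o(1))|h^n|^{2\beta}.$$

Hence (5.2) and (5.3) become asymptotic equalities with $q'=q$. □

Beyond the critical exponent, the method can also break down.

**Theorem 5.3** *Assume (A1), (A2), (B1)–(B4), $\lambda=0$ and $\alpha>1/2$.*

*(a) The control $u_0$ is not a local solution of $(\mathrm{QP})_{w_0}$. If every subproblem is solved globally, on $U$ or on a fixed ball $B(\varepsilon)$, then the iterates do not converge to $w_0$ in the metric $d$, whatever the starting point.*

*(b) For each $\delta>0$ there is $\varepsilon>0$ with the following property. If $0<|e|\le\varepsilon$ and $\gamma_i(Ae)_i\le-\delta|e|$ for some $i$, then the subproblem at $w_{\bar\tau+e}$ has no stationary point in $B(\varepsilon)$.*

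*Proof.* (a) Since $\nabla j(\bar\tau+h)=O(|h|)$ and $2\beta<1$, Lemma 4.1 gives

$$\nabla j_{w_0}(\bar\tau+h)=-g(h)+o(|h|^{2\beta}).$$

A small shift of $\bar\tau_1$ in the direction $\operatorname{sgn}\gamma_1$ therefore produces a control $v$, arbitrarily close to $u_0$, with $J_{w_0}(v)<J_{w_0}(u_0)$.

By (3.1) and Lemma 7.2, $Z_w(u)$ and hence $J_w(u)$ depend continuously on $(w,u)$ with respect to $d$ and the $L_1$-norm. If $w_n\to w_0$, passing to the limit in $J_{w_n}(u_{n+1})\le J_{w_n}(v)$ gives a contradiction.

(b) Suppose that a stationary point exists, and let $h=e^+-e$ as in Theorem 4.2. Then $|h|^{2\beta}\le C|e^+|$, so $h=o(|e^+|)$ as $\varepsilon\to0$. Hence $e^+=e+o(|e|)$, and (4.4) gives $Ae=g(h)+o(|e|)$. Since $\gamma_ig_i(h)\ge0$, this contradicts the hypothesis for small $\varepsilon$. □

A small control cost does not remove the slow phase.

**Corollary 5.4** *Assume (A1), (A2), (B1)–(B4) and $\alpha\ge1/2$. Let $\varepsilon$ be sufficiently small, and fix $w_1=w_\tau$ with $0<|\tau-\bar\tau|\le\varepsilon$. For small $\lambda>0$, Problem $(\mathrm P_\lambda)$ has a local solution $u^\lambda\in B(\varepsilon)$. If SQP iterates for $(\mathrm P_\lambda)$ satisfy $u_2,\dots,u_n\in B(\varepsilon)$ and $\|u_n-u^\lambda\|_1\le\lambda$, then*

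$$n\ge c\log(1/\lambda)\quad\text{if }\alpha=\tfrac12,\qquad\qquad n\ge c\,\lambda^{-\mu}\quad\text{if }\alpha>\tfrac12 .$$

*Proof.* By Corollary 3.4(a), a minimizer of $J+\lambda\|\cdot\|_2^2$ on $B(\varepsilon)$ satisfies $c\|u-u_0\|_1^2\le\lambda T$. It is therefore a local solution for small $\lambda$. By Corollary 3.4(b), every local solution in $B(\varepsilon)$ lies within $C\lambda$ of $u_0$. Hence $\|u_n-u_0\|_1\le C\lambda$.

Choose a large constant $C_0\ge1/\varepsilon$. As long as $|e^l|\ge C_0\lambda$, Theorem 4.2 applies with $\omega=q/2$. It defines $e^{l+1}$ and yields (5.2) or (5.3) with $q'=q/2$.

The inequality $|e^l|\ge C_0\lambda$ cannot hold for all $l\le n$, for otherwise

$$2C_0\lambda\le2|e^n|\le\|u_n-u_0\|_1+C\lambda^{1/\beta}\le C\lambda .$$

Let $l\le n$ be the first index at which it fails. Then

$$C_0\lambda\ge(1+2/q)^{-l}|e^1|\qquad\text{or}\qquad(C_0\lambda)^{-\mu}\le|e^1|^{-\mu}+Cl,$$

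respectively. This gives the assertion. □

*Remarks.*

1. The same proofs apply to the variant $w_{n+1}=W(u_{n+1})$ studied in [4]. For this variant, Lemma 3.3(a) shows that every sequence with $\lambda=0$ and $u_n\to u_0$ eventually consists of points $w_\tau$. Thus (i)–(iii) hold for every such sequence that never hits $u_0$, regardless of its starting point.

2. Since $j\in C^3$ and $A$ is positive definite, Newton's method for $\nabla j(\tau)=0$ converges locally quadratically for every $\alpha$. The loss of order is therefore caused by the quadratic model in $(x,u)$. ◇

## 6. Examples

In both examples $\lambda=0$, $N=1$ and $\nu_1=1$. We write $v=(1+u)/2\in[0,1]$.

**Example 6.1** Let $0<\alpha<1$ and $a\ge3$, and consider

$$\text{minimize }\int_0^2\big(1+a(t-1)-x^2\big)v\,dt,\qquad x(t)=\beta\int_0^t(t-s)^{-\alpha}v(s)\,ds .$$

Take $\bar\tau=1$. Then $x_0=t^\beta$ on $[0,1]$ and $0<x_0<1$ on $(1,2]$. The adjoint state $p_0=-2K^*(x_0v_0)$ is nonpositive and vanishes on $[1,2]$. Hence

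$$2\sigma_0=1+a(t-1)-x_0^2+p_0$$

is at most $3t-2-t^2<0$ for $t<1$, and it is positive for $t>1$. Moreover,

$$S_x^1S_p^1=-\tfrac12,\qquad j'(\tau)=1+a(\tau-1)-\tau^{2\beta},\qquad A=a-2\beta,\qquad\gamma_1=-1 .$$

Thus (B1)–(B4) hold for every $\alpha$.

The control $u_0$ is even a global solution. Indeed, $m(t)=\int_0^tv\,ds$ satisfies $m(t)\le t$ and $0\le x(t)\le m(t)^\beta$. Therefore

$$J(u)\ge\int_0^2j'(m)\,m'\,dt=j(m(2))\ge j(1).$$

Lemma 4.1 can be checked by hand here. The state equation is linear, so the subproblem does not depend on $p_w$. Up to a constant,

$$J_w(u)=J(u)+\int_0^2(x-x_w)^2(v-v_w)\,dt .$$

This gives the exact formula

$$j_{w_\tau}'(\tau')=j'(\tau')+|\tau'-\tau|^{2\beta}.$$

For $\alpha=1/2$, the step is determined by $(a-1)e^++|e^+-e|=0$. For $e<0$ this means $e^+=e/a$, in agreement with Theorem 5.2(ii).

For $\alpha\le1/2$, large $a$ and $\tau$ near $1$, no selection of stationary points is needed. The function $2\sigma_w(u)-a(t-1)$ is bounded independently of $a$. Hence $\sigma_w(u)$ has the sign of $t-1$ outside the interior of $I_1$, for every $u\in U$. Increasing $a$ only strengthens (3.6), so $\rho$ can be kept fixed.

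The proof of Lemma 3.3(a) now shows that every stationary control is some $u_{\tau'}$ with $j'_{w_\tau}(\tau')=0$. This derivative is strictly increasing on $I_1$ for large $a$. The subproblem therefore has exactly one stationary point, its global solution. So the rates (i) and (ii) also occur when each step uses the unique global solution, as in [3].

**Example 6.2** We control the heat transfer coefficient in

$$\theta_t=\theta_{yy}\ \ (0<y<1),\qquad\theta(0,y)=0,\qquad\theta_y(t,0)=0,\qquad\theta_y(t,1)=v(t)\big(1-\theta(t,1)\big).$$

The boundary temperature $x=\theta(\cdot,1)$ solves $x=K((1-x)v)$ with the Neumann heat kernel

$$k(t,s)=\frac1{\sqrt{\pi(t-s)}}\sum_{l\in\mathbb Z}\exp\Big(-\frac{l^2}{t-s}\Big).$$

Thus (A2) holds with $\alpha=1/2$.

Choose $\bar\tau\in(0,T)$ so small that $\bar x=x_0(\bar\tau)<1$, and let

$$\varphi=\big(\bar x+a(t-\bar\tau)-x\big)v .$$

Then $z_0$ does not depend on $a$, and $p_0=0$ on $[\bar\tau,T]$. We find

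$$\sigma_0(\bar\tau)=0,\qquad S^1_x=S^1_{xp}=-\tfrac12,\qquad S^1_p=\tfrac12(1-\bar x),\qquad S^1_{xx}=0,\qquad\gamma_1=1-\bar x .$$

Hence (B2) and (B4) hold.

For $a=0$, Lemma 3.2 shows that $\sigma_0$ has the sign of $t-\bar\tau$ near $\bar\tau$. The parameter $a$ adds $a(t-\bar\tau)/2$ to $\sigma_0$ and $a$ to $j''$. So (B1) and (B3) hold for large $a$.

By Theorem 5.2, the SQP method started from a slightly late switch converges linearly along a sequence of local solutions, with ratio $(1-\bar x)/(A+1-\bar x)$. No selection of nearby stationary points gives a better ratio. Here $\varphi_2$ and $b_2$ are affine in $x$, the most favourable structure considered in [3].

## 7. Appendix

For $t_1<t_2$ and $\ell=t_2-t_1$ we define

$$m_+(s)=(t_2-s)_+^{-\alpha}-(t_1-s)_+^{-\alpha},\qquad m_-(s)=(s-t_2)_+^{-\alpha}-(s-t_1)_+^{-\alpha},$$

where $y_+^{-\alpha}=0$ for $y\le0$. Direct integration gives $\int_{\mathbb R}m_\pm\,ds=0$ and $\int_{\mathbb R}|m_\pm|\,ds=2\ell^\beta/\beta$. By the mean value theorem, the integral of $|m_\pm|$ over the points at distance at least $R$ from $[t_1,t_2]$ is at most $\ell R^{-\alpha}$.

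**Lemma 7.1** *Let $f\in L_\infty(0,T)$. Then*

$$\|Kf\|_1\le C\|f\|_1,\qquad\|Kf\|_\infty\le C\|f\|_\infty^\alpha\|f\|_1^\beta, \tag{7.1}$$

*and the same holds for $K^*$. Moreover,*

$$\begin{aligned}Kf(t_2)-Kf(t_1)&=\int_0^Tm_+(s)\,\kappa(t_1,s)f(s)\,ds+O(\ell\|f\|_\infty),\\ K^*f(t_2)-K^*f(t_1)&=\int_0^Tm_-(s)\,\kappa(s,t_1)f(s)\,ds+O(\ell\|f\|_\infty).\end{aligned} \tag{7.2}$$

*In particular, $K$ and $K^*$ map $L_\infty$ continuously into $C^{0,\beta}[0,T]$.*

*Proof.* The first estimate follows from Fubini's theorem. Splitting the integral at distance $R$ from $t$ gives

$$|Kf(t)|\le C\big(R^\beta\|f\|_\infty+R^{-\alpha}\|f\|_1\big).$$

Take $R=\|f\|_1/\|f\|_\infty$. The same argument applies to $K^*$. Formula (7.2) follows from the Lipschitz continuity of $\kappa$. □

**Lemma 7.2** *Let $\Lambda$ be a bounded measurable lower triangular $2\times2$ matrix function, and let $f\in L_\infty(0,T)^2$. Then $\zeta=\mathcal K(\Lambda\zeta+f)$ has a unique solution, and*

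$$\|\zeta\|_1\le C\|f\|_1,\qquad\|\zeta\|_\infty\le C\|\mathcal Kf\|_\infty .$$

*The constant depends on $\Lambda$ only through $\|\Lambda\|_\infty$.*

*Proof.* Compose $K$ or $K^*$ with multiplication by a bounded function. The $l$-th power of this operator has norm at most $C^l/\Gamma(1+l\beta)$, both in $L_1$ and in $L_\infty$. Hence its Neumann series converges in both spaces. Solve for the first component of $\zeta$ and then for the second. □

The same bound proves convergence of the Picard iteration for the state equation, and hence existence, uniqueness and uniform boundedness of $Z(u)$. The difference $Z(u')-Z(u)$ solves the equation of Lemma 7.2, with $\Lambda$ a mean value of $F_z$ and $f=G(Z(u))(u'-u)$. Together with (7.1), this gives (2.1). For $Z_w$, take $\Lambda=F_z(w)$ and $f=G(z_w)(u'-u)$.

**Lemma 7.3** *The function $j$ is of class $C^3$.*

*Proof.* We work near an arbitrary point $\bar\tau$. Choose $\psi_i\in C_c^\infty(0,T)$ with $\psi_i(\bar\tau_l)=\delta_{il}$. For $\tau$ near $\bar\tau$,

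$$\Theta_\tau(t)=t+\sum_i(\tau_i-\bar\tau_i)\psi_i(t)$$

is a diffeomorphism of $[0,T]$ with $u_\tau\circ\Theta_\tau=u_{\bar\tau}$. If $x$ is the state of $u_\tau$, then $\tilde x=x\circ\Theta_\tau$ solves

$$\tilde x(t)=\int_0^t\kappa_\tau(t,s)(t-s)^{-\alpha}\,b\big(\Theta_\tau(s),\tilde x(s),u_{\bar\tau}(s)\big)\,ds,$$

where

$$\kappa_\tau(t,s)=\kappa\big(\Theta_\tau(t),\Theta_\tau(s)\big)\,\Theta_\tau'(s)\Big(\int_0^1\Theta_\tau'\big(s+\vartheta(t-s)\big)\,d\vartheta\Big)^{-\alpha}.$$

The map $\tau\mapsto\kappa_\tau$ is $C^3$ with values in $C([0,T]^2)$. Hence the equation is $C^3$ in $(\tau,\tilde x)\in\mathbb R^N\times C[0,T]$. Its linearization with respect to $\tilde x$ at $\bar\tau$ is $I-Kb_x$, which is invertible by the proof of Lemma 7.2.

By the implicit function theorem, $\tau\mapsto\tilde x$ is $C^3$. The same is then true of

$$j(\tau)=\int_0^T\varphi(\Theta_\tau,\tilde x,u_{\bar\tau})\,\Theta_\tau'\,dt .\qquad\square$$
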